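# Feedback Problems in Directed Graphs: An Integrality Gap Nearly Logarithmic in the Length of a Longest Cycle

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimum feedback arc set and feedback vertex set problems ask for a minimum weight set of arcs, or of vertices, that meets every cycle of a weighted digraph. A local-ratio algorithm approximates both within λ, the number of arcs of a longest simple cycle. We prove that their standard linear relaxations have integrality gap at most (log λ)^{1+o(1)}, for all nonnegative weights and independently of the number n of vertices. The exponent 1 is optimal. Given λ, a solution within this ratio can be found in expected time min{2^{O(λ⁴)} n^{O(1)}, n^{O(log λ)}}. This is polynomial for every fixed λ and quasi-polynomial in general.

**Keywords:** approximation algorithms, feedback problems, directed graphs, integrality gap, circumference.

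## 1 Introduction

A set of arcs of a digraph is a *feedback arc set* if every directed cycle uses one of them. A *feedback vertex set* is defined in the same way. Finding such a set of minimum weight is NP-hard. The usual lower bound on the optimum is the linear program that assigns nonnegative lengths to arcs, or to vertices, so that every cycle has length at least 1.

Two general guarantees are classical. Rounding the linear program gives ratio O(log n log log n) on n vertices [14, 9]. Demetrescu and Finocchi [8] obtain ratio λ, the number of arcs of a longest simple cycle, which is called the *circumference*. Their bound does not depend on the size of the digraph, but it is linear in its parameter, while the first is almost logarithmic. We show that one bound can have both properties.

**Related work.** Seymour [14] proved the O(log n log log n) bound on the integrality gap, and Even, Naor, Schieber and Sudan [9] gave an algorithm for the weighted case. Seymour's paper also contains expander-based examples with gap Ω(log n). Constant ratios are ruled out under the Unique Games Conjecture [11], and a recent preprint [13] obtains the same conclusion from P ≠ NP. Directed low-diameter decompositions generalize this kind of rounding. They are known with loss O(log² n) [6] and O(log n log log n) [7], and with loss linear in the pathwidth of the underlying graph [3].

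Digraphs of small circumference have small directed treewidth and DAG-width [12, 4], but their underlying graphs can have arbitrarily large treewidth. Göke, Marx and Mnich [10] study their distance structure. For the weighted feedback problems we know of no published bound that depends on λ alone and is sublinear in it.

**Our results.** We prove that the integrality gap of both problems is at most

α(λ) = log λ · 2^{O(√(log log λ · log log log λ))} = (log λ)^{1+o(1)}.

Thus, up to a lower-order factor, the number of vertices in Seymour's theorem can be replaced by the circumference. Since λ ≤ n, the examples of [14] show that no bound o(log λ) holds.

In particular, the optimum value can be estimated within α(λ) in polynomial time, for every λ. Our algorithms for finding the feedback set itself are randomized and take λ as input. They run in polynomial time for fixed λ and in quasi-polynomial time otherwise.

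Section 2 fixes notation and proves four basic tools. Section 3 describes the rounding algorithm, and Section 4 analyzes it.

## 2 Definitions and Notation

Let G = (V, A) be a digraph with nonnegative weights w. Loops belong to every solution, so we assume there are none. We write FAS and FVS for the two problems. A *fractional solution* of FAS is a function x: A → R≥0 whose sum on every cycle is at least 1. The *length* of a walk is its sum under x, and distances refer to these lengths. We often use the following fact:

> If d(u,v) + d(v,u) < 1, then u = v.

Logarithms are binary. To *split* a vertex set K into parts is to delete arcs so that no remaining cycle of G[K] meets two parts. We *split off* X ⊆ K by deleting the arcs from X to K∖X. Splitting into strong components requires no deletion. A random procedure has *cost* c if it deletes each arc e with probability at most c·x(e).

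We write θ ~ Exp(δ, b) if θ ∈ [0, δ] has density proportional to e^{−bθ/δ}, where b ≥ 1. The first lemma is the standard estimate for such radii [5, 1].

**Lemma 1.** *Let f satisfy f(v) ≤ f(u) + x(u,v) on every arc of G[K]. Let θ ~ Exp(δ, b) and X = {v ∈ K: f(v) ≤ θ}. Then each arc (u,v) satisfies*

Pr[u ∈ X, v ∉ X] ≤ (b/δ) · x(u,v) · (Pr[u ∈ X] + 2e^{−b}).

**Proof:** The density at t ∈ [0, δ] equals (b/δ)(Pr[θ ≥ t] + e^{−b}/(1 − e^{−b})). Integrate it from f(u) to f(v). □

The next lemma passes from short cycles to short paths. Its last step is [10, Lemma 7].

**Lemma 2.** *If G has circumference at most λ, one can find in polynomial time vertex sets with the following properties. Every vertex is in at most two sets, every cycle is contained in one of them, and no set contains a simple path with more than 2λ⁴ arcs.*

**Proof:** We may assume that G is strongly connected. Take a depth-first search tree.

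We first show that depth(u) − depth(v) < λ for every arc (u,v). This is clear if v descends from u. Otherwise let z be their lowest common ancestor, and consider the moment before the child of z towards u is discovered. At that moment v is finished or equals z. A path from v to the root therefore stays among finished vertices until it meets the tree path from the root to z. Continuing down the tree to u, we close a simple cycle with more than depth(u) − depth(z) arcs.

Hence the depths on a cycle differ by less than λ². Our sets are the strong components of the subgraphs induced by the depth intervals [iλ², (i+2)λ²).

All vertices of such a component descend from its first discovered vertex, at tree distance below 2λ². Every arc can be reversed by a path with at most λ − 1 arcs. So any vertex of the component reaches any other by a walk in G with at most 2λ³ arcs. A simple path together with such a return walk decomposes into simple cycles, each of which uses an arc of the return walk. The path thus has at most 2λ⁴ arcs. □

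In the rest of this section we assume that no simple path has more than Λ arcs.

**Lemma 3.** *Let K ⊆ R and δ > 0, and measure distances in G[R]. Assign to each r ∈ K either its out-ball or its in-ball of radius δ. Then K can be split, at cost O(log Λ/δ), into parts each contained in one assigned ball.*

**Proof:** In a strong component of G[K], pick a center r. Remove from the component the ball of r in the assigned direction, with radius θ ~ Exp(δ, 1 + ln(Λ+1)). For an out-ball delete the leaving arcs, and for an in-ball the entering arcs. Continue in each strong component K′ of the rest. The new center is the first vertex of K′ on a path from r inside the old component.

Along a nested sequence of components, these paths form one simple path. So each vertex takes part in at most Λ + 1 steps. It is removed only once, and Lemma 1 gives the bound. □

The last tool is a low-diameter decomposition. As in [14, 6], it removes the simpler of an in-ball and an out-ball. Here simplicity is measured by longest paths.

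**Lemma 4.** *For every Δ > 0, a set M can be split at cost O(log² Λ/Δ) so that any two vertices of a part are at distance at most Δ in G[M].*

**Proof:** Put δ = Δ/7. We recurse on tuples (U, R, In, Out) with U, In, Out ⊆ R ⊆ M. We require that, in G[R], every vertex of U is within δ from In and within δ to Out. Let π be the largest number of vertices on a simple In–Out path in G[R]. Initially all four sets equal M and π ≤ Λ + 1. If π = 0, then U is empty.

Fix r ∈ U and measure distances in G[R]. The set Z = {v: d(r,v) + d(v,r) ≤ 4δ} is strongly connected. The sets

R⁺ = {v ∈ R∖Z: d(r,v) ≤ 2δ} and R⁻ = {v ∈ R∖Z: d(v,r) ≤ 2δ}

are disjoint. Define π⁺ like π, for paths in R⁺ from an out-neighbor of Z to Out. Define π⁻ for paths in R⁻ from In to an in-neighbor of Z. Two such paths can be joined through Z, so min(π⁺, π⁻) ≤ π/2.

Assign to r its out-ball if π⁺ ≤ π/2, and its in-ball otherwise. Apply Lemma 3 to U. By symmetry, consider a part inside the out-ball of r. Split it at a threshold of d(·, r) drawn uniformly from [5δ, 6δ], at cost 1/δ. On the near side all distances are at most 7δ.

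For v on the far side, a shortest path from v to Out avoids Z and lies in R⁺. A shortest path from r to v also lies in R⁺ after its last vertex in Z. We therefore recurse on the far side inside R⁺, where π is halved. The recursion has depth O(log Λ). □

## 3 The Approximation Algorithms

### 3.1 Approximating FAS

Let x be a fractional solution. We apply Lemma 2 and treat each of its sets separately. We first delete all arcs of length at least 1/2, at cost 2.

Put Λ = 2λ⁴, increased to a large absolute constant if necessary. For 0 ≤ c ≤ J we use the parameters

- J = ⌈√(log log Λ / log log log Λ)⌉ and g = (log Λ)^{1/J};
- k_c = 2^{g^c}, so that k_0 = 2 and k_J = Λ, and Δ_c = k_c^{10};
- ρ_c = (100J)^{−c}/100, q_c = ⌈30g^c⌉ and ω_c = ρ_c/q_c.

The quantities 4^J, log Λ and 1/ω_J are all 2^{o(g)}. We use this without further mention.

An *instance* (H, S, T, U, L) consists of an induced subgraph H, three vertex sets of H, and a number L, such that:

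- d(S,v) ≤ ρ_0 and d(v,T) ≤ ρ_0 for all v ∈ U;
- no simple S–T path of H has more than L arcs.

From now on d denotes distance in H. The task is to destroy the cycles of H[U]. Initially S = T = U = V(H) is a set from Lemma 2 and L = Λ.

The *hull* of a set Y is N_η(Y) = {v: d(Y,v) + d(v,Y) ≤ η}. The shortest paths that witness membership in a hull lie in that hull.

A *c-segment of radius ρ* is a vertex set Z with a *start* a and an *end* b, such that:

- in H[Z], every vertex is within ρ from a and within ρ to b;
- H[Z] contains a simple a–b path, the *track*, with more than L/k_c arcs.

For 1 ≤ c ≤ J, a set Y ⊆ U is *c-light* if N_{ω_c}(Y) contains no (c−1)-segment of radius ρ_{c−1}. This property is preserved by taking subsets and by reversing all arcs.

The main subroutine, Carve(Y, j), splits a j-light set Y into parts with labels in {j, …, J}. It has three guarantees.

- **(C1)** A part with label c > j is c-light.
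- **(C2)** A part with label j has a center that reaches each of its vertices by a path of length at most ρ_{j−1}/2 inside N_{ω_j}(Y).
- **(C3)** An arc (u,v) is deleted with probability at most x(u,v)·E[κ_{c(u)}]. Here c(u) is the label of u, and κ_c is an absolute constant times g/ω_c.

```
Round(H, S, T, U, L)
1. if L < 1 then stop
2. E ← ends of the 0-segments of radius ρ_0 in N_{ω_1}(U)
3. split off {v ∈ U: d(E,v) ≤ θ}, with θ uniform in [ρ_0, 2ρ_0]
4. put both parts, with label 1, in a queue
5. while the queue contains a part Y, with label j
6.    remove Y and run Carve(Y, j)
7.    for each resulting part Y′ with label j and center r
8.       run Carve(Y′, j) in the reversed digraph
9.       for each resulting part Y″ with label j and center r′
10.         Z ← union over v ∈ Y″ of the r–v and v–r′ paths of (C2)
11.         Round(H[Z], {r}, {r′}, Y″, L/k_{j−1})
12.   queue all parts with label > j produced in lines 6 and 8
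```
*Figure 1: The rounding algorithm.*

A part with label c is charged roughly log k_c, and in return L is divided by k_{c−1}. The charges therefore telescope. The difficulty is to keep the charge small when L drops only a little. By Lemma 1, a ball can be grown at rate log k only if each arc is exposed to about k^{O(1)} such balls.

Carve accordingly uses the rate log k_c only behind a c-segment. Each exposure at that rate offers a long detour for a path that the procedure is building. After k_c^{O(1)} exposures we could assemble a simple S–T path with more than L arcs, which is impossible. Growing balls around paths and counting the balls that threaten an arc is in the spirit of [1]. The doubly exponential scales k_c follow [14].

### 3.2 The carving procedure

For j = J we apply Lemma 3 in H[Y], with out-balls of radius ρ_J. This satisfies (C1)–(C3).

Let j < J, and put ρ = ρ_j and ε = ω_j/100. Note that ω_{j+1} ≤ ε. All segments in this subsection have radius ρ, and N(K) means N_ε(K).

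**Preparation.** Cut the real line into randomly shifted intervals of length ε. Split Y according to the interval containing d(S,v), deleting the arcs that go to a higher interval. Do the same with −d(v,T). This costs 2/ε. We treat each part separately and call it Y again. Both distance functions now vary by at most 3ε on N(Y). Hence:

> **(1)** On a shortest path from S, or a shortest path to T, any subpath with both ends in N(Y) has length at most 3ε.

Fix a shortest-path forest from S, and let I(v) be its path to v. Let B consist of N_{10ε}(Y) and, for each v ∈ Y, all vertices of I(v) after its first vertex in N_{10ε}(Y). For v ∈ Y, once I(v) enters B it stays in B, and its remaining length is at most 11ε. Also B ⊆ N_{21ε}(Y) ⊆ N_{ω_j}(Y).

**Branches.** The procedure maintains a *current set* K of unlabeled vertices, initially a strong component of H[Y]. After each operation it continues separately in every strong component of every unlabeled part. One nested sequence of current sets is a *branch*. A branch ends when no unlabeled vertex remains.

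The procedure consists of nested *runs* of classes j, j+1, …, J. They use the following three operations.

**Protect(P, p).** The input is a set P ⊆ B with an *anchor* p ∈ P. The *radius* of P is the largest distance from p in H[P]. A call made by a run of class i has three steps.

*Step 1: growth.* Let R_J be the set of vertices of K within 3ρ from P in H[B]. Let d′ denote distance in H[N(K)]. For c = J, J−1, …, j, draw independently θ_c ~ Exp(ω_c, g) and an integer m_c ∈ {1, …, q_c} with probability proportional to 2^{−m_c}. Put

X_c = {v ∈ K: d′(R_c, v) ≤ m_c ω_c + θ_c},

Q_c = {v ∈ N(K): d′(R_c, v) ≤ (m_c + 2) ω_c}.

If c > j, let R_{c−1} be the set of ends of the (c−1)-segments contained in Q_c. The radii of the sets Q_c sum to at most 3ρ.

*Step 2: removal.* For c = j, …, J in this order, split off what remains of X_c and give it label c. The rest of K is the *remainder* K⁺.

A *c-link* of this call, for j ≤ c < J, consists of three pieces:

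- a c-segment contained in N(K)∖K⁺;
- an *access* walk from p to the start of the segment, disjoint from K⁺;
- an *exit* path of length at most 3ρ in H[N(K)], from the end of the segment to a vertex y ∈ K⁺.

The access must be a shortest path in H[P], followed by a path of length at most 3ρ in H[B] ending in R_J, followed by a path of length at most 3ρ in H[N(K)]. We call y the *end* of the link. A link is traversed along its access, track and exit. Its vertex set includes the whole segment and has anchor p.

*Step 3: signals.* For each c with j ≤ c < i, draw θ ~ Exp(Δ_c, 25 ln Λ). Let F_c be the set of vertices within θ, in H[K⁺], from the ends of c-links. Delete the arcs from F_c to K⁺∖F_c. This splits K⁺ according to membership in the sets F_c. On a branch whose new current set lies in some F_c, the call *signals* the least such class c.

Let Π be the union of the sets protected so far on the branch. Since R_J is always removed, we have:

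> **(2)** No path of length at most 3ρ in H[B] leads from Π to the current set, or to the remainder of the latest call.

**Thin(i).** For v ∈ K, let f(v) be the distance in H[N(K)] from v to the nearest start of an i-segment contained in N(K). Draw θ ~ Exp(ρ/2, q_i). Split off {v: ρ − f(v) ≤ θ} and give it label i + 1. Call the rest M, and split M by Lemma 4 with Δ = Δ_i.

**Route(W).** The procedure maintains a walk called the *trail*. Append the walk W to it. Divide the vertex sequence of W greedily into maximal pieces of length at most ρ. Protect the pieces in order, each anchored at its first vertex.

The runs are shown in Figure 2. Carve starts the run of class j, and the trail starts at the first vertex v picked by that run. A signal of class c stops all runs of classes greater than c at once. It also cuts the trail back to the anchor of the signalling call.

```
Run(i, h, M°), for j ≤ i < J              {h and M° are absent if i = j}
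1. Thin(i), which defines M; pick v ∈ K
2. if i > j then Route(a shortest h–v path in H[M°])
3. repeat
4.    Run(i+1, v, M), until a signal of class i stops it
5.    p, K⁺ ← anchor and remainder of the signalling call; M⁻ ← M
6.    Thin(i), which redefines M; pick v ∈ K
7.    pick an i-link of that call whose end y is within Δ_i to v in H[K⁺]
8.    build the entry set of y, with anchor o
9.    Route(shortest p–o and o–y paths in H[M⁻],
            then a shortest y–v path in H[K⁺])
10.   Protect(the link, p); Protect(the entry set, o)

Run(J, h, M)
1. repeat
2.    take a shortest simple path in H[M] from h to K, meeting K only at its end
3.    append it to the trail; h ← its end; M ← K
4.    Protect({u}, u) for each of its vertices u after the first, in order
```
*Figure 2: The runs of Carve.*

It remains to define the *entry set* of line 8. Put D_i = 11(J − i)ρ. Call a vertex *exposed* if it is reachable from K⁺ by a path of length at most D_i in H[B∖Π]. The vertex y is exposed by (2). Take the first exposed vertex of I(y), and such a path to it from some o ∈ K⁺. The entry set consists of this path and the rest of I(y). That rest lies in B and has length at most 11ε, so by (2) the whole entry set avoids Π.

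### 3.3 Approximating FVS

Replace each vertex v by an arc (v⁻, v⁺) that carries its weight and its fractional value. Replace each arc (u,v) by an arc (u⁺, v⁻) of length 0. The circumference becomes 2λ. A procedure of finite cost deletes arcs of length 0 with probability 0, so its output corresponds to a feedback vertex set.

## 4 Analysis of the Algorithms

We first give a criterion for extracting a long simple path from a walk. We then prove (C1)–(C3), and finally the two theorems.

Suppose that a walk traverses a track from a to b. Call the track *clean* if the part of the walk up to a and the part from b onwards are vertex-disjoint, and meet the track only in a and b respectively.

**Lemma 5.** *(i) No S–T walk has k_c or more clean tracks of c-segments.*

*(ii) Let σ be the track of a segment of radius at most ρ_0, with start a and end b. If d(u,a) ≤ 1/3 and d(b,v) ≤ 1/3, then u ≠ v, u ∉ σ − a and v ∉ σ − b.*

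**Proof:** (i) The clean tracks divide the rest of the walk into portions. Shortcut each portion to a simple path. The result is a simple S–T path with more than L arcs.

(ii) Any violation gives a closed walk of length less than 1 through two distinct vertices. □

**Lemma 6.** *The paths required by the runs exist, and each route of a run of class i < J has length at most 4Δ_i. A link picked by such a run has radius at most D_i, and all its vertices are within D_i ≤ ρ_0 to its end. Properties (C1) and (C2) hold.*

**Proof:** *Routes.* Consider a run of class i < J. Let C be the current set just after Thin(i). It contains v and all later current sets, and its vertices are at mutual distance at most Δ_i in H[M].

The first path appended by the next run of class i + 1 is a shortest path in H[M] from v to a vertex of C. All other paths appended by that run, or by runs nested in it, lie in C. Hence the anchor p of the next signal lies in M and is within 2Δ_i to every vertex of C. The link of line 7 exists because K ⊆ F_i. The bound on routes follows. In a run of class J, the later paths exist because M is then a former current set, and so is strongly connected.

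*Radii.* By downward induction on i, the sets protected by a run of class i have radius at most D_i + ρ. Indeed, a link of such a call adds at most 6ρ for the access, ρ for the segment and 3ρ for the exit. Its radius is thus at most D_i + 11ρ = D_{i−1}, and the same sum bounds distances to its end. A part with label j is reached from the anchor inside B, within D_j + 7ρ ≤ ρ_{j−1}/2. This proves (C2).

*Lightness.* Let Y′ receive label c > j in Protect. A (c−1)-segment in N_{ω_c}(Y′) would lie in Q_c, so its end would belong to R_{c−1}. That end is within ω_c ≤ ω_{c−1} to a vertex of Y′. This vertex would lie in X_{c−1} and would have been removed earlier, a contradiction.

Let Y′ receive label i + 1 in Thin(i). Its vertices have f ≥ ρ/2. An i-segment in N_{ω_{i+1}}(Y′) would give one of them f ≤ ω_{i+1} < ρ/2.

Segments of radius smaller than ρ are also segments of radius ρ, so (C1) follows. □

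The *rounds* of a run of class i < J are as follows. Round 0 ends with the first execution of line 4. Every later round consists of lines 5–10 and the next execution of line 4. The following lemma is the core of the analysis.

**Lemma 7.** *On every branch, a run of class i < J has at most k_i⁴ rounds.*

**Proof:** Let k = ⌈k_i⌉ and N = 6k²(k+1), so that N + 2 ≤ k_i⁴. Suppose that each of the rounds 1, …, N is followed by another round of the same run. We construct a walk that contradicts Lemma 5(i).

*Notation.* Let signal t be the signal that opens round t. Let p_t, y_t, K_t⁺ and link t be the objects of lines 5 and 7. Let K_t be the current set before Thin(i) in round t, and M_t the set that Thin(i) defines. Then

K_t⁺ ⊇ K_t ⊇ M_t ⊇ K_{t+1}⁺.

Let Γ_t be the trail from p_t to p_{t+1}. It lies in M_{t−1}, and the trail from y_t onwards lies in K_t⁺.

By the definition of Thin(i), every z ∈ Γ_t has a path of length at most ρ to the start of an i-segment, with both path and segment inside N(K_{t−1}). Fix such a path and segment, and call them the *pocket* of z. Let V_t ⊆ N(K_{t−1}) be the union of Γ_t and the pockets of its vertices.

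Let O(z) be the walk that follows the path of the pocket, then its track, and then a shortest path to T. We call this last path the *tail* of O(z). All vertices of O(z) are within 2ρ_0 from z.

*Separation.* For t′ ≥ t + 2 we claim:

> **(3)** d(V_t, V_{t′}) > 6ε.
>
> **(4)** V_{t′} and link t′ are disjoint from Γ_t, from link t and from I(y_t).

Let Π* be the protected set just after signal t + 1. It contains Γ_t, link t and the entry set of round t.

A path of length at most 6ε from V_t to V_{t′} lies in N_{8ε}(Y) ⊆ B. It extends inside B to a walk from Γ_t to K_{t′−1} ⊆ K_{t+1}⁺, of length at most 2ρ + 7ε. This contradicts (2), and proves (3).

For (4), observe first that V_{t′} ⊆ N(K_{t+1}⁺), and that this hull avoids Π* by (2). Link t′ was produced during the run of class i + 1 in round t′ − 1 ≥ t + 1. By induction on time, all sets protected and all links produced during that run avoid Π*:

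- its routes lie in M_{t′−1} ⊆ K_{t+1}⁺;
- its entry sets avoid Π by construction;
- a link consists of vertices of the set being protected and of vertices within 3ρ, in H[B], to the current set.

So V_{t′} and link t′ avoid Π*.

Link t′ has radius at most D_i and its anchor lies in K_t⁺. Hence its vertices were exposed in round t. So were the vertices of N(K_{t+1}⁺). But every exposed vertex of I(y_t) belongs to the entry set of round t, and therefore to Π*. This proves (4).

*Step 1: choosing the rounds.* Let b_t be the end of the segment in the pocket of y_t. For even l < t ≤ N, say that t *sees* l if d(b_t, y_l) ≤ 1/10.

Suppose that t_1 > … > t_k are even rounds, each of which sees all the smaller ones. Walk from S to y_{t_1}, through its pocket, by a shortest path to y_{t_2}, through its pocket, and so on to T. For each of the k tracks, all earlier vertices are within 1/3 to its start and all later vertices are within 1/3 from its end. By Lemma 5(ii) all k tracks are clean, which is impossible.

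Now repeatedly select the latest remaining even round and discard those it does not see. Fewer than k rounds get selected, out of 3k²(k+1). So some even round t* fails to see at least 3k(k+1) earlier even rounds. Call these rounds *good*, and put b* = b_{t*}. All vertices of link l and of I(y_l) are within ρ_0 to y_l. Consequently:

> **(5)** If l is good, no vertex within 4ρ_0 from b* lies in link l or on I(y_l).

Divide 3k(k+1) good rounds into 3k consecutive groups of k + 1. The *block* of a group is the union of all Γ_t from its first round to its last. Number the blocks W_1, …, W_{3k} from latest to earliest. Rounds in different blocks differ by at least 2, and t* exceeds them all by at least 2.

*Step 2: tails meet all earlier blocks.* Let W be a block. Let z be either y_{t*}, or a vertex of a later block with d(b*, z) ≤ 2ρ_0. We claim that the tail of O(z) meets W.

The walk O(z) avoids link l and I(y_l) for every good l. This follows from (5), and from (4) for the pocket of y_{t*}. The pocket of z avoids W by (3). So if the claim fails, O(z) avoids W.

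Let l_0 < … < l_k be the group of W. Follow I(y_{l_0}), then the trail from y_{l_0} to z, then O(z). For each l among l_1, …, l_k, replace the trail from p_l to y_l by link l.

We show that the track of link l is clean. Before it come I(y_{l_0}), portions of the trail up to p_l, earlier links, and its access. We compare these with everything from the track onwards.

- The track and the exit lie in the hull of the set that was current when the signalling call began. By (2) they avoid everything protected earlier, including the earlier links and the trail before p_l. They avoid I(y_{l_0}) by (4). Lemma 5(ii) settles the intersections among access, track and exit.
- The trail from y_l onwards lies in K_l⁺. So it avoids the access, the track, the earlier trail and the earlier links. It avoids I(y_{l_0}) by (4).
- The later links avoid the track and everything before it, by (4).
- O(z) avoids W, the links and I(y_{l_0}).

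The walk thus has k clean tracks, a contradiction. This proves the claim.

*Step 3: the long path.* Let E be the tail of O(y_{t*}), which starts at b*. By Step 2 it contains a vertex z_m of each block W_m. By (1) and (3), it visits z_1, z_2, … in this order.

For m = 1, 4, …, 3k − 2, Step 2 gives a vertex u_m ∈ W_{m+2} on the tail of O(z_m). Let *bypass m* follow O(z_m) from z_m to u_m, and then the trail forward to z_{m+1}. Take a shortest path from S to b*, followed by E. For each of these m, replace the portion of E from z_m to z_{m+1} by bypass m.

We show that the track in the pocket of z_m is clean. There are three kinds of intersection to exclude.

(a) *The path to b\* and E up to z_m.* Their vertices are within 2ρ_0 to z_m. Apart from the trail portions, all vertices from z_m onwards are within 4ρ_0 from z_m. A common vertex must therefore be z_m, which belongs to the pocket and is covered by (b).

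The trail portions after z_m lie in rounds no later than W_{m+1}. If one of their vertices lay on the path to b*, or on E before z_m, then by (1) it would be within 3ε to b* or to z_m. This contradicts (3).

(b) *The pocket of z_m.* Lemma 5(ii) settles the intersections among its path, its track and the tail of O(z_m). Every vertex from u_m onwards lies on a shortest path to T that starts in some V_t, with t no later than W_{m+1}. By (1) and (3), such a vertex is not in the pocket of z_m.

(c) *The earlier bypasses.* Let u be one of their vertices. Then u is within 3ε to some V_{t′}, with t′ no earlier than W_{m−1}. Also d(u,T) is at least the minimum of d(·,T) on N(Y).

Suppose that u occurs again from z_m onwards. Then it lies on a shortest path to T that starts in some V_t, with t no later than W_m. Since d(·,T) varies by at most 3ε on N(Y), we get d(V_t, u) ≤ 3ε. So d(V_t, V_{t′}) ≤ 6ε, contradicting (3).

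We have found an S–T walk with k clean tracks, contradicting Lemma 5(i). □

**Lemma 8.** *Carve terminates and satisfies (C3).*

**Proof:** *Counting.* Fix a branch. Each round starts at most one run of the next class. By Lemma 7, there are at most k_j⁴ ⋯ k_i⁴ ≤ k_i⁸ rounds of class i < J in total. By Lemma 6, each makes at most 4Δ_i/ρ + 3 calls of Protect itself. Every signal of class i opens a round of class i.

The paths appended by one run of class J form a simple path, since each lies in a set that the earlier ones meet only at its first vertex. Such a run therefore makes at most Λ calls. We conclude:

- there are at most Λ^{20} calls in total, so Carve terminates;
- for c < J, there are at most J·k_c⁸ signals of class at most c;
- for c < J, at most k_c^{20} calls either are made by runs of class at most c or signal a class at most c.

Fix an arc (u,v) and follow the branch of u. Probabilities for a single operation are conditional on the past. We sum them over the operations and take expectations.

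*Cheap operations.* The preparation costs 200/ω_j. The applications of Lemma 4 cost Σ_i k_i⁸ · O(log² Λ)/Δ_i ≤ 1.

Whenever u ∈ F_c, the call signals a class at most c. By Lemma 1, the signalling steps therefore cost at most

Σ_c (25 ln Λ/Δ_c)(J·k_c⁸ + 2Λ^{20}Λ^{−25}) ≤ 1.

By Lemma 1 again, the removals in Thin(i) cost at most (2/ω_i)(Pr[c(u) = i+1] + 2e^{−q_i}k_i⁸). The second terms sum to at most 1 over all i.

*Growth.* Consider one call of Protect and one class c. Condition on all random choices of the call except θ_c. This fixes R_c, Q_c and every X_{c′} with c′ < c. The arc can be deleted at class c only if u lies in Q_c and in none of those X_{c′}. By Lemma 1, it is deleted at class c with probability at most

x(u,v) · (g/ω_c) · (Pr[u gets label c in this call] + 2e^{−g} Pr[u ∈ Q_c]).

The first terms sum to at most g·x(u,v)·E[1/ω_{c(u)}]. Write Q for the union of the sets Q_c. It now suffices to show that the expected number of calls with u ∈ Q is O(4^J), because the factor e^{−g} then makes the second terms negligible.

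Let c* be the largest c with m_c ≥ q_c − 1, and put c* = j − 1 if there is none. *Raise* the outcome by adding 2 to every m_c with c > c*. This decreases the probability of these indices by a factor of at most 4^J. It can only enlarge the sets R_c and Q_c. After raising, all vertices of K in the original sets Q_c with c > c* are removed, whatever the other random choices are. Suppose that u ∈ Q originally.

If c* = j − 1, then u is removed after raising.

If j ≤ c* < J, then either u is removed after raising, or u lay in some Q_c with c ≤ c*. In the latter case u is within 3ρ, in H[N(K)], from the end of a c*-segment contained in the original Q_{c*+1}. The start of this segment is reached from R_J, within 3ρ, inside the original sets Q_c with c > c*. Every vertex of K on the earlier part of the access belongs to R_J. So after raising, u is removed or is the end of a c*-link, for all values of the other random choices.

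The index m_{c*} is independent of the raised indices, and Pr[m_c ≥ q_c − 1] ≤ 2^{3−q_c}. Therefore

Pr[u ∈ Q] ≤ 4^J Pr[u is removed] + 2^{3−q_J} + 4^J Σ_{c<J} 2^{3−q_c} Pr[u is removed or ends a c-link].

The vertex u is removed at most once. If u ends a c-link, then either the call is made by a run of class at most c, or u ∈ F_c and the call signals a class at most c. This happens at most k_c^{20} times. Since 2^{q_c} ≥ k_c^{30}, the sum over all calls is O(4^J). □

**Theorem 1.** *Let G have circumference at most λ, and let x be a fractional solution of FAS. There is a random feedback arc set that contains each arc e with probability at most α(λ)·x(e), where*

α(λ) = log λ · 2^{O(√(log log λ · log log log λ))}.

*The same holds for FVS. Hence both integrality gaps are at most α(λ), for all nonnegative weights.*

**Proof:** *Correctness.* If L < 1, then H[U] has no arc. Indeed, an arc would lie on an S–T walk of length less than 1, and such a walk is a simple path.

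In line 2 of Round, no start of one of the segments considered is within 3ρ_0 from E. Otherwise two tracks in series would both be clean by Lemma 5(ii), contradicting Lemma 5(i). So the hull of the near part in line 3 contains no start, and the hull of the far part contains no end. Both parts are 1-light. By (C1), every queued part with label j is j-light.

In line 10, Z lies in N_{ω_j}(Y). In H[Z], every vertex is within ρ_{j−1} from r and within ρ_{j−1} to r′. As Y is j-light, H[Z] has no simple r–r′ path with more than L/k_{j−1} arcs. So line 11 is applied to an instance. Every surviving cycle stays inside one part at each split, and therefore no cycle survives.

*Cost.* Let F(L) bound the cost of Round on all instances with parameter L. Before a recursive call, the labels of a vertex never decrease, and Carve gives it each value at most three times. Moreover κ_{c+1} ≥ 2κ_c. By (C3), applied to the tail of an arc in line 6 and to its head in line 8,

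F(L) ≤ 1/ρ_0 + max_{1≤c≤J} (6κ_c + F(L/k_{c−1})),

with F(L) = 0 for L < 1. We have κ_c = O(g²(100J)^J) · log k_{c−1}. Along any chain of recursive calls, the terms log k_{c−1} sum to at most 2 log Λ. Hence

F(Λ) = O(g² (100J)^J log Λ).

By the choice of J, this is of the stated order. Lemma 2 loses a factor 2, and Section 3.3 covers FVS. □

**Theorem 2.** *Given a weighted digraph with n vertices and an upper bound λ ≤ n on its circumference, a feedback arc set or feedback vertex set within O(α(λ)) of the optimum can be found in expected time 2^{O(λ⁴)} n^{O(1)}, and also in expected time n^{O(log λ)}.*

**Proof:** We solve the linear program and repeat the rounding until the weight is at most twice the bound on its expectation. We count the drawing of a random threshold as one step, and omit the polynomial dependence on the encoding of the weights. All operations take polynomial time, except for finding segments and choosing a direction in Lemma 4.

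Suppose that we seek a segment with given start a and end b inside a given set. Repeatedly discard the vertices that violate the two distance conditions. This leaves the unique maximal candidate Z, and it remains to look for a long a–b path in H[Z].

*First bound.* All simple paths have at most Λ arcs. Color coding [2] finds a longest simple path between two given vertices in time 2^{O(Λ)} n^{O(1)}. This solves both tasks.

*Second bound.* In Lemma 4 we replace π by a rank. The rank of (R, In, Out) is 0 if no vertex is within δ from In and within δ to Out. Otherwise it is one plus the maximum, over such vertices r, of the smaller rank of the two sides of r. Joining paths through Z gives π ≥ 2^{rank} − 1, and one side always has smaller rank. So the proof of Lemma 4 still applies. Whether the rank is at least t can be decided from the definition in time n^{O(t)}.

For segments, first set to zero all lengths below 1/(2n) and double the others. We design a procedure Solve for instances whose bound L is not guaranteed. It returns either a simple S–T path with more than L arcs, or a list of feedback arc sets of H[U] whose uniform distribution has small cost. For L < 1 this is immediate.

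A *trial* executes Round with the following changes.

- A candidate Z for a c-segment is tested by Solve(H[Z], {a}, {b}, Z, L/k_c). If a path is returned, Z counts as a segment. Otherwise the list is stored.
- Each call of Protect runs these tests in advance, for c = J, J−1, …, j+1 and for all Λ^{o(1)} choices of the indices (m_c, …, m_J). It then uses only the segments found. This preserves the monotonicity used in Lemma 8.
- Line 11 draws from a stored list instead of recursing. The lightness arguments in Lemma 6 and Theorem 1 show that the set Z of line 10 lies in a candidate whose test, with parameter L/k_{j−1}, returned a list.
- If two segments of line 2 lie in series, or a run exceeds k_i⁴ rounds, the trial stops. The proofs above then construct an S–T path with more than L arcs in polynomial time.

The recurrence in Theorem 1 bounds the probability that a trial does not stop and deletes a given arc. Solve performs n^{O(1)} independent trials. If one finds a path, Solve returns it. Otherwise Solve checks that every arc frequency is at most 1 + 1/log Λ times the recurrence bound, and returns the list of outputs. If the check fails, it starts again. Positive lengths are at least 1/n, so by the Chernoff bound a restart has probability at most 1/2.

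The recursion has depth O(log Λ), so the extra factors multiply to a constant. Each call makes n^{O(1)} recursive calls in expectation, which gives total time n^{O(log λ)}. On the initial instances no long path exists, and so Solve returns a list. □

## 5 Concluding Remarks

We have shown that the worst-case integrality gap of the weighted feedback problems on digraphs of circumference at most λ is (log λ)^{1+o(1)}. Two questions remain. The first is whether the bound can be sharpened to O(log λ log log λ). Our lower-order loss comes from balancing the ratio g between consecutive scales against the shrinking of the radii ρ_c. The second is whether a solution within our ratio can be found in polynomial time when λ is unbounded. In our algorithm, the only obstacle is the search for long paths.

## References

[1] I. Abraham, C. Gavoille, A. Gupta, O. Neiman, K. Talwar. Cops, robbers, and threatening skeletons: padded decomposition for minor-free graphs. *SIAM J. Comput.* 48, 2019.

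[2] N. Alon, R. Yuster, U. Zwick. Color-coding. *J. ACM* 42, 1995.

[3] S. An, A. Filtser. Directed low diameter decomposition for structured digraphs. arXiv:2606.31560, 2026.

[4] J. Bang-Jensen, T. M. Larsen. DAG-width and circumference of digraphs. arXiv:1502.03241, 2015.

[5] Y. Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. *FOCS*, 1996.

[6] A. Bernstein, D. Nanongkai, C. Wulff-Nilsen. Negative-weight single-source shortest paths in near-linear time. *FOCS*, 2022.

[7] K. Bringmann, N. Fischer, B. Haeupler, R. Latypov. Near-optimal directed low-diameter decompositions. arXiv:2502.05687, 2025.

[8] C. Demetrescu, I. Finocchi. Combinatorial algorithms for feedback problems in directed graphs. *Inform. Process. Lett.* 86, 2003.

[9] G. Even, J. Naor, B. Schieber, M. Sudan. Approximating minimum feedback sets and multicuts in directed graphs. *Algorithmica* 20, 1998.

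[10] A. Göke, D. Marx, M. Mnich. Hitting long directed cycles is fixed-parameter tractable. arXiv:2003.05267, 2020.

[11] V. Guruswami, J. Håstad, R. Manokaran, P. Raghavendra, M. Charikar. Beating the random ordering is hard: every ordering CSP is approximation resistant. *SIAM J. Comput.* 40, 2011.

[12] S. Kintali. Directed width parameters and circumference of digraphs. arXiv:1401.2662, 2014.

[13] OpenAI. Constant-factor hardness of directed feedback vertex set. Preprint, github.com/openai/math, 2026.

[14] P. D. Seymour. Packing directed circuits fractionally. *Combinatorica* 15, 281–288, 1995.
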